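\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\main}{\textsf{Clover}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{Revisiting Sparsified Private Federated Learning:\\ A Short and Corrected Analysis of Clover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private federated learning relies on explicit rules for how much noise to add. The main theorem of {\main}, a three-server system with top-$k$ sparsification due to Xu, Zheng, and Hua, gives such a rule, a communication cost, and a convergence rate. The theorem cannot be proved as printed: we give counterexamples to its privacy and convergence claims. We then prove a corrected version from first principles. The privacy part keeps the published noise rule and its constants. It needs a side condition, which is weaker than the hypotheses of the subsampling lemma cited in the original proof. We replace that lemma by a half-page argument based on one identity: weighting a Gaussian likelihood ratio by itself only rescales it. The argument treats both directions of privacy together, needs no binomial expansion or tail estimate, and applies exactly to the discrete noise that {\main} uses. The communication part holds unchanged. The corrected convergence bound accounts for the bias of sparsification and clipping.
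\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model by repeatedly sending updates for aggregation. The updates are large, and they reveal information about local data. {\main} \cite{XZH} addresses both problems. Each sampled client keeps the $k$ largest coordinates of its update and clips the result. Three servers add these vectors under secret sharing and perturb the sum with discrete Gaussian noise.

The guarantees of the system are collected in \cite[Theorem 4]{XZH}. Its deepest part is the privacy claim: for $\varepsilon<2\log(1/\delta)$, training for $T$ rounds with sampling rate $q$ is $(\varepsilon,\delta)$-differentially private (DP) whenever the noise multiplier satisfies
\begin{equation}\label{eq:rule}
\sigma^2\ \ge\ \frac{14q^2T\log(1/\delta)}{\varepsilon^2}+\frac{7q^2T}{\varepsilon}.
\end{equation}
The proof in \cite{XZH} treats the discrete noise as continuous and takes the central estimate from Wang, Jayaraman, Evans, and Gu \cite[Lemma 3.7]{WJEG}, who in turn rely on the amplification theorem of \cite{WBK}. The theorem also counts communication, and it asserts that
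\begin{equation}\label{eq:claimed}
\frac1T\sum_{t<T}\Ex\|\nabla F(\w^t)\|^2
\le \mathcal O\Big(\frac1{\eta_lET}+\frac{L\eta_lE(1+\phi)(G^2+\sigma_l^2)}{qn}\Big)
+\mathcal O\Big(\frac{d\sigma^2C^2}{q^2n^2}\Big),
\end{equation}
in notation recalled in Sections~\ref{sec:background} and~\ref{sec:problem}.

Our aim is a simple and complete proof. We do not prove the theorem at its printed strength, because both the privacy claim and \eqref{eq:claimed} are false in that generality. For privacy, the cause is that the cited lemma assumes
\begin{equation}\label{eq:old}
\sigma^2\ge0.7,\qquad \alpha-1\le\frac{2\sigma^2}{3}\log\frac1{q\alpha(1+\sigma^2)}.
\end{equation}
It is applied at the order $\alpha=1+2\log(1/\delta)/\varepsilon$, and these hypotheses are left out of the theorem. Our contributions are as follows.

\begin{itemize}
\item We give a short proof of the moment bound for subsampled Gaussian noise (Lemma~\ref{lem:moment}). This is the main simplification.
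\item We deduce the rule \eqref{eq:rule}, with the same constants, on a range that strictly contains \eqref{eq:old}. The proof cites no privacy theorem and does not approximate the discrete noise.
\item We refute the printed privacy and convergence claims (Section~\ref{sec:counter}), confirm the communication claim, and prove a corrected convergence bound (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

Tracking moments of the likelihood ratio across rounds and finishing with Markov's inequality is the moments accountant of Abadi et al.\ \cite{Abadi}, formulated as R\'enyi DP by Mironov \cite{Mironov}. We use this scheme unchanged. The difficult step is a bound of order $q^2$ for a single round.

One line of work obtains this bound from binomial expansions at integer orders \cite{Abadi,WBK,ZW}; see also Steinke's survey \cite{Steinke}. The closed form $3.5q^2\alpha/\sigma^2$ for the R\'enyi divergence in \cite{WJEG} is derived from \cite{WBK}, and concerns sampling without replacement. Hu, Guo, and Gong \cite{HGG} use it for sparsified FL.

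The closest work to ours is that of Mironov, Talwar, and Zhang \cite{MTZ}, which builds on Bun et al.\ \cite{BDRS}. For Poisson sampling they prove the bound $2q^2\alpha/\sigma^2$ when $\sigma\ge4$, $q\le1/5$, and $\alpha$ meets two further conditions. They rotate to one dimension, prove a separate theorem comparing the two directions of the divergence, split the remaining integral at a threshold, and bound its tail in three cases. Our proof needs none of these steps. The identity behind it is classical: size biasing a lognormal variable, or one of its discrete relatives, multiplies it by a constant (see \cite{AGK}). We have not found the resulting differential inequality in the privacy literature.

Canonne, Kamath, and Steinke \cite{CKS} analyze the discrete Gaussian. Kairouz, Liu, and Steinke \cite{KLS} handle sums of discrete Gaussians by showing, through Poisson summation, that such a sum is close to a single discrete Gaussian. We instead divide the client's update between two of the summands, which costs little on a fine grid.

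Our convergence proof is the biased-gradient argument of Ajalloeian and Stich \cite{AS}, with local steps and clipping included in the bias. We claim no new method there. It is also known that biased compression without error feedback can prevent convergence \cite{KRSJ,BHRS}.

\section{Background}\label{sec:background}

\subsection{Federated Learning}

There are $n$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, and $F$ is their average. A client chosen in round $t$ runs $E$ steps of stochastic gradient descent from the global model $\w^t$, with learning rate $\eta_l$. Its raw update is the resulting displacement.

The top-$k$ operator zeroes all but $k$ coordinates of largest magnitude. It removes at most a fraction $\phi=1-k/d$ of the squared Euclidean norm. Clipping at $C$ maps $x$ to $x/\max\{1,\|x\|/C\}$.

\subsection{Differential Privacy}

\begin{defn}[Client-level DP]
A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P$ and $Q$, with and without any one client, satisfy $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$.
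\end{defn}

\subsection{Gaussian Noise}

Let $\mathbb G=u\mathbb Z$ be the fixed-point grid with step $u>0$. We also allow $\mathbb G=\mathbb R$, in which case we set $u=0$. Write $\mathcal N_{\mathbb G}(\tau^2)$ for the law on $\mathbb G$ with mass or density proportional to $e^{-z^2/(2\tau^2)}$. A variable $Z$ with this law is symmetric and satisfies
\begin{equation}\label{eq:subg}
\Ex Z^2\le\tau^2,\qquad \Ex e^{\lambda Z}\le e^{\lambda^2\tau^2/2}\quad(\lambda\in\mathbb R);
\end{equation}
see \cite[Lemma 6 and Corollary 17]{CKS} for the discrete case. We use \eqref{eq:subg} only for the counterexamples and for convergence.

\section{Problem Statement}\label{sec:problem}

\subsection{System Model}\label{sec:model}

\noindent\textbf{Training.} In round $t$, each client $i$ in a sample $\mathcal P^t$ applies top-$k$ and then clipping to its raw update. This gives $x_i^t\in\mathbb G^d$, with at most $k$ nonzero entries and $\|x_i^t\|\le C$. Server $j\in\{0,1,2\}$ draws a vector $N_j^t$ with independent $\mathcal N_{\mathbb G}(\sigma^2C^2/2)$ coordinates. The servers open the noisy sum and set
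\begin{equation}\label{eq:update}
\w^{t+1}=\w^t+\frac1{qn}\Big(\sum_{i\in\mathcal P^t}x_i^t+N_0^t+N_1^t+N_2^t\Big).
\end{equation}
The privacy proof of \cite{XZH} specifies Poisson sampling, in which each client joins independently with probability $q$. Its convergence proof takes exactly $qn$ clients. We use Poisson sampling for privacy and allow either rule elsewhere. The divisor $qn$ is a public constant, the same on neighboring inputs. As in \cite{XZH}, the convergence analysis assumes honest servers and ignores rounding and modular overflow.

\medskip\noindent\textbf{Messages.} In the maliciously secure protocol, a client prepares three additive shares over $\mathbb Z_p$ of each of its $k$ values and of one authentication tag. It also prepares $k$ masked indices, two permutation seeds, and three key seeds. Each share, index, and seed goes to exactly two servers.

For each client, the servers shuffle a padded value vector and a key vector, both of length $d$. The shuffle has three passes, each with two messages per vector. They then compute one secure inner product. Once per round, they share three noise vectors and three masks, open three masked noise vectors and the noisy sum, and exchange a constant number of scalars and hashes.

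\medskip\noindent\textbf{Losses.} The following assumptions are used only for convergence.

\begin{assump}\label{as:smooth}
The gradient $\nabla F$ is $L$-Lipschitz, and $D=F(\w^0)-\inf F$ is finite.
\end{assump}
\begin{assump}\label{as:var}
Given the past, each stochastic gradient is unbiased for $\nabla F$ at the current local iterate and has variance at most $\sigma_l^2$. Clients draw their batches independently.
\end{assump}
\begin{assump}\label{as:grad}
$\|\nabla F(\w^t)\|\le G$ for all $t$.
\end{assump}

These are the assumptions of \cite{XZH}, where unbiasedness, independence, and finiteness of $D$ are tacit. Its other two assumptions, on clipping and on the top-$k$ error, always hold.

\subsection{Threat Model and Privacy Guarantees}\label{sec:threat}

The observer sees all noisy sums, and hence all models. It may also know the noise of one server, and may even choose that noise using earlier outputs. It does not see the samples $\mathcal P^t$.

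Amplification by sampling, here and in \cite{XZH}, depends on this last restriction. The servers of {\main} choose the samples themselves, so neither analysis covers the full view of a server; compare \cite{Pautrel}. The separate simulation-based security theorem of \cite{XZH} is outside our scope.

\section{A Moment Bound for Subsampled Gaussian Noise}\label{sec:moment}

\subsection{Proof Rationale}

Let $Z\in\mathbb G^m$ have independent $\mathcal N_{\mathbb G}(\tau^2)$ coordinates. Fix $v\in\mathbb G^m$ and put $\rho=\|v\|^2/\tau^2$. The likelihood ratio of $Z+v$ to $Z$ is
\[
R(z)=\exp\big(\langle z,v\rangle/\tau^2-\rho/2\big).
\]
Write $R=R(Z)$, so that $\Ex R=1$. If $v$ is added only with probability $q$, the ratio becomes $1-q+qR$. The two directions of privacy call for its moments of orders $\alpha$ and $1-\alpha$.

Since $R(z+v)=e^\rho R(z)$, a change of measure gives, for every measurable $\psi\ge0$,
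\begin{equation}\label{eq:shift}
\Ex[R\,\psi(R)]=\Ex\,\psi(R(Z+v))=\Ex\,\psi(e^\rho R).
\end{equation}
Differentiating a moment in $q$ produces a factor $R$, and \eqref{eq:shift} removes it. This lets us bound the derivative of the moment by a multiple of the moment itself.

\subsection{Detailed Argument}

\begin{lem}\label{lem:moment}
Let $\alpha\ge2$ be real, $\rho\le5/3$, and $0\le qe^{\rho(\alpha-1)}\le1/3$. Then
\[
\Ex(1-q+qR)^\beta\le\exp\big(3\alpha(\alpha-1)\rho q^2\big)\qquad\text{for }\beta\in\{\alpha,\,1-\alpha\}.
\]
\end{lem}

\begin{proof}
Put $h_j=1-q+qe^{j\rho}R$ and $f(q)=\Ex h_0^\beta$. Then $h_j\ge2/3$ and $\Ex h_j\ge1$, and \eqref{eq:shift} says that $\Ex[Rh_j^a]=\Ex h_{j+1}^a$ for all real $a$. All moments of $R$ are finite, so we may differentiate under the expectation. For both exponents, $\beta(\beta-1)=\alpha(\alpha-1)$. By the mean value theorem,
\[
f'(q)=\beta\,\Ex[(R-1)h_0^{\beta-1}]
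=\beta\,\Ex[h_1^{\beta-1}-h_0^{\beta-1}]
=\alpha(\alpha-1)\,q\,(e^\rho-1)\,\Ex[R\xi^{\beta-2}]
\]
for some $\xi\in[h_0,h_1]$. We claim that
\begin{equation}\label{eq:claim}
\Ex[R\xi^{\beta-2}]\le\tfrac94f(q).
\end{equation}
Since $e^\rho-1\le8\rho/3$ on $[0,5/3]$, the claim gives $(\log f)'(q)\le6\alpha(\alpha-1)\rho q$. The hypotheses persist when $q$ decreases, so integrating from $f(0)=1$ proves the lemma.

For $\beta=1-\alpha<0$, the claim follows from $h_1\ge\xi\ge h_0\ge2/3$:
\[
\Ex[R\xi^{\beta-2}]\le\tfrac94\Ex[Rh_0^\beta]=\tfrac94\Ex h_1^\beta\le\tfrac94f(q).
\]

For $\beta=\alpha$, put $M_j=\Ex h_j^{\alpha-j}$. Then $M_0=f(q)$ and $\Ex[R\xi^{\alpha-2}]\le\Ex[Rh_1^{\alpha-2}]=M_2$. It therefore suffices to show that $M_{j+1}\le\frac32M_j$ for $j=0,1$. Let $a=\alpha-j-1$.

Suppose $a\ge1$. With $\pi=qe^{j\rho}R/h_j\in[0,1]$ we have $h_{j+1}=h_j(1-\pi+\pi e^\rho)$. Convexity gives
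\[
h_{j+1}^a\le h_j^a(1+\pi e^{\rho a})=h_j^a+qe^{\rho(\alpha-1)}Rh_j^{a-1}.
\]
Taking expectations,
\[
M_{j+1}\le\Ex h_j^a+\tfrac13\Ex h_{j+1}^{a-1}\le M_j+\tfrac13M_{j+1},
\]
as required. The last step uses $\Ex h^c\le\Ex h^{c+1}$ for $c\ge0$ and $\Ex h\ge1$, which follows from $(h^c-1)(h-1)\ge0$.

Otherwise $j=1$ and $0\le a<1$. Concavity, $\rho\le2$, and $ae^{2(1-a)}\le e/2$ give
\[
M_2\le1+aqe^{2\rho}\le1+\tfrac13ae^{\rho(1-a)}\le1+\tfrac e6<\tfrac32,
\]
while $M_1\ge1$ by Jensen's inequality.
\end{proof}

\noindent\textbf{Remark.} For small $q$, the range of orders is optimal up to a factor of about two. For integer $\alpha$, \eqref{eq:shift} gives $\Ex(qR)^\alpha=q^\alpha e^{\rho\alpha(\alpha-1)/2}$. The conclusion of the lemma thus forces $(1-6q^2)\rho(\alpha-1)\le2\log(1/q)$.

\section{Counterexamples to the Printed Statement}\label{sec:counter}

The examples work under either sampling rule. We assume $1\in\mathbb G$, as holds for binary fixed-point numbers.

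\subsection{Privacy}

\begin{prop}\label{prop:privacy}
The parameters $T=1$, $q=0.01$, $\varepsilon=1$, $\delta=10^{-5}$, $\sigma^2=0.02$ satisfy \eqref{eq:rule} and $\varepsilon<2\log(1/\delta)$, but {\main} is not $(\varepsilon,\delta)$-DP for them. Adding a constant lower bound on $\sigma$ does not repair the claim.
\end{prop}

\begin{proof}
Take $T=d=k=C=1$. Let one client have update $1$ and all others have update $0$. Let $N$ be the total noise and $p_a=\Pr[N\ge a]$. Applying DP to the event that the noisy sum is at least $a$ gives $qp_{a-1}\le e^\varepsilon p_a+\delta$. Also $p_0\ge1/2$, and $p_a\le e^{-a^2/(3\sigma^2)}$ by \eqref{eq:subg}. By induction, DP requires
\begin{equation}\label{eq:necessary}
\tfrac12(qe^{-\varepsilon})^a\le e^{-a^2/(3\sigma^2)}+a\delta\qquad(a=1,2,\dots).
\end{equation}
For the stated parameters, the right side of \eqref{eq:rule} is below $0.017$. At $a=1$, the left side of \eqref{eq:necessary} exceeds $10^{-3}$ and the right side is below $2\cdot10^{-5}$.

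Now fix any $\sigma,\varepsilon>0$, let $q\to0$, and define $\delta$ by equality in \eqref{eq:rule}. Then $\log(1/\delta)=\Theta(q^{-2})$. At $a=\lceil\log^2(1/q)\rceil$, the left side of \eqref{eq:necessary} is $\exp(-\Theta(\log^3(1/q)))$ and the right side is $\exp(-\Theta(\log^4(1/q)))$. So \eqref{eq:necessary} fails for small $q$.
\end{proof}

\subsection{Convergence}

\begin{prop}\label{prop:convergence}
The bound \eqref{eq:claimed} fails under Assumptions~\ref{as:smooth}--\ref{as:grad}, even if clipping is never active and the implied constants may depend on all parameters except $n$ and $T$.
\end{prop}

\begin{proof}
Take $d=2$, $k=E=C=1$, $\eta_l=1/2$, and $\w^0=0$. Each client has two records $\zeta=\pm1$ with loss $\sin w_1+2\zeta w_2$, and a batch is one uniformly random record. Then $F(\w)=\sin w_1$, $L=G=D=1$, and $\sigma_l=2$.

The raw update is $(-\frac12\cos w_1,-\zeta)$, so the client always sends $(0,-\zeta)$. Only the noise moves $w_1$. For $t<T$ we therefore have
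\[
\Ex\|\nabla F(\w^t)\|^2=\Ex\cos^2w_1^t\ge1-\Ex(w_1^t)^2\ge1-\frac{3\sigma^2T}{2q^2n^2}.
\]
Let $T\to\infty$ with $qn=T^2$. The left side of \eqref{eq:claimed} tends to $1$ and the right side to $0$.
\end{proof}

In this example all clients make the same compression error, so averaging over clients does not reduce it. The derivation in \cite{XZH} bounds the sum of these errors as if they were orthogonal. Its final step also drops their contribution and omits a factor $1/(\eta_lE)$ from the noise term.

\section{Theoretical Analysis of Privacy, Communication, and Convergence}

The following theorem replaces \cite[Theorem 4]{XZH}. It is proved in Appendix~\ref{app:proof}.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:problem}, $T$ rounds of {\main} have the following properties.
\begin{itemize}
\item \textbf{Privacy}: Let $\delta\in(0,1)$, $0<\varepsilon<2\log(1/\delta)$, and $6ku^2\le C^2$. The rule \eqref{eq:rule} guarantees $(\varepsilon,\delta)$-DP provided that
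\begin{equation}\label{eq:side}
q<\frac13\qquad\text{and}\qquad
\sigma^2\ge\max\Big\{0.7,\ \frac{7\log(1/\delta)}{3\varepsilon\log(1/(3q))}\Big\}.
\end{equation}

\item \textbf{Communication}: In each round of the maliciously secure protocol, a sampled client uploads $(8k+6)|\mathbb Z_p|+10|s|$ bits. Here $|\mathbb Z_p|$ and $|s|$ are the lengths of a field element and of a seed. In a round with a nonempty sample, the servers exchange $\mathcal O(|\mathcal P^t|\,d)$ field elements.

\item \textbf{Convergence}: Put $\gamma=\eta_lE$, $\theta=\sqrt\phi$, $H=2\sqrt{G^2+\sigma_l^2}$, and $r=\gamma\big(LH+H^2/(4C)\big)$. Under Assumptions~\ref{as:smooth}--\ref{as:grad},
\begin{equation}\label{eq:conv}
\frac{1-\theta}T\sum_{t<T}\Ex\|\nabla F(\w^t)\|^2
\le\frac{2D}{\gamma T}+\frac{L\gamma H^2}{qn}+\frac{3L}{2\gamma}\cdot\frac{d\sigma^2C^2}{q^2n^2}
+\frac{\theta\sigma_l^2}{E}+\frac{r^2}{1-\theta}.
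\end{equation}
\end{itemize}
\end{thm}

\noindent\textbf{Range of the privacy guarantee.} Condition \eqref{eq:side} holds whenever the hypotheses \eqref{eq:old} of the original proof do. Indeed, $\alpha>2$ and $\sigma^2\ge0.7$ give $\alpha(1+\sigma^2)>3$, so \eqref{eq:old} implies
\[
q<\frac13\qquad\text{and}\qquad\sigma^2\ge\frac{3\log(1/\delta)}{\varepsilon\log(1/(3q))}.
\]
Unlike \eqref{eq:old}, our condition puts no upper limit on $\sigma$. It also follows from \eqref{eq:rule} alone once training is long enough, for example when $q\le0.1$ and $\varepsilon\le7q^2T$.

The grid condition $6ku^2\le C^2$ is vacuous for continuous noise, which is the case analyzed in \cite{XZH}. It also holds for that paper's implementation, where $u=2^{-15}$, $C\ge0.1$, and $k<1.2\cdot10^5$.

\medskip\noindent\textbf{Form of the convergence bound.} The first three terms on the right of \eqref{eq:conv} correspond to those of \eqref{eq:claimed}, with the missing factor restored in the third. The last two terms and the factor $1-\theta\ge k/(2d)$ account for bias. Proposition~\ref{prop:convergence} shows that some term must survive as $n,T\to\infty$.

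\section{Conclusion and Discussion}

The noise rule of {\main} follows from the identity \eqref{eq:shift}, one differential inequality, and Markov's inequality. This proof covers the whole range in which the originally cited estimate applies, and it handles the discrete noise exactly. The rule does need a side condition, and the convergence bound does need a bias term.

We have not determined the exact set of parameters for which \eqref{eq:rule} suffices, and we do not claim that every term of \eqref{eq:conv} is tight. The experiments of \cite{XZH} use $\sigma^2=0.64$, which lies outside both \eqref{eq:old} and \eqref{eq:side}. Our results neither confirm nor refute the privacy budgets reported there.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Proof of Privacy}

\begin{proof}
Put $\alpha=1+2\log(1/\delta)/\varepsilon>2$. Then $e^{-(\alpha-1)\varepsilon}=\delta^2$, and \eqref{eq:rule} reads $\sigma^2\ge7\alpha q^2T/\varepsilon$.

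Fix the client in which the two inputs differ, and say that $N_0^t$ and $N_1^t$ are the hidden noises. Condition on all random coins other than these noises and this client's sampling bits $b_t$. Those coins have the same law on both inputs, so it suffices to prove DP conditionally. When the client is absent, set $b_t=0$.

Let $x^t$ be the update that the client would send from $\w^t$. Split it into two halves on the grid, rounding coordinatewise:
\[
v^t=\big(u\lfloor x^t/(2u)\rfloor,\ u\lceil x^t/(2u)\rceil\big)\in\mathbb G^{2d}.
\]
For $u=0$, take $v^t=(x^t/2,x^t/2)$. The halves add up to $x^t$. They differ in at most $k$ coordinates, by $u$ in each, so $\|v^t\|^2\le(C^2+ku^2)/2\le7C^2/12$. By \eqref{eq:side},
\[
\rho_t:=\frac{\|v^t\|^2}{\sigma^2C^2/2}\le\frac7{6\sigma^2}\le\frac53,
\qquad qe^{\rho_t(\alpha-1)}\le\frac13 .
\]

Reveal $Y^t=(N_0^t,N_1^t)+b_tv^t$ to the observer. By \eqref{eq:update} and induction, $Y^0,\dots,Y^{t-1}$ determine the earlier noisy sums, $\w^t$, and $v^t$, through the same maps on both inputs. This remains true if sums are reduced modulo $p$. It is therefore enough to compare the laws $P$ and $Q$ of $(Y^t)_{t<T}$ with and without the client.

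Their likelihood ratio is $\Lambda=dP/dQ=\prod_{t<T}\big(1-q+qR_t(Y^t)\big)$, where $R_t$ is the ratio of Section~\ref{sec:moment} for the shift $v^t$. Under $Q$, each $Y^t$ is fresh noise. Applying Lemma~\ref{lem:moment} conditionally, from the last round to the first, gives
\[
\Ex_Q\Lambda^\beta\le\exp\Big(\frac{7\alpha(\alpha-1)q^2T}{2\sigma^2}\Big)\le e^{(\alpha-1)\varepsilon/2}=\frac1\delta
\qquad\text{for }\beta\in\{\alpha,1-\alpha\}.
\]
By Markov's inequality,
\[
P(\Lambda>e^\varepsilon)\le\delta^2\,\Ex_P\Lambda^{\alpha-1}=\delta^2\,\Ex_Q\Lambda^\alpha\le\delta,
\qquad
Q(\Lambda<e^{-\varepsilon})\le\delta^2\,\Ex_Q\Lambda^{1-\alpha}\le\delta .
\]
The first bound gives $P(A)\le e^\varepsilon Q(A)+\delta$ for every event $A$, and the second gives the reverse inequality.
\end{proof}

\noindent\textbf{Remark.} Suppose that both inputs instead sample exactly $qn$ clients uniformly, where $n$ counts the distinguished client. Use the standard coupling (cf.\ \cite{BBG}): draw the sample from the other clients, and with probability $q$ replace a uniformly random member by the distinguished one. The shift is then a difference of two updates, with at most $2k$ nonzero entries and norm at most $2C$. The same proof applies with $\sigma/2$ in place of $\sigma$ in \eqref{eq:rule} and \eqref{eq:side}.

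\subsection{Proof of Communication}

\begin{proof}
By Section~\ref{sec:model}, a client prepares $3(k+1)+k$ field elements and five seeds, and sends each of them twice. This is $(8k+6)|\mathbb Z_p|+10|s|$ bits. For each client, the servers exchange $12d$ field elements in the shuffles and $\mathcal O(d)$ in the inner product, which takes $d$ multiplications of constant cost. The rest of the round is a constant number of messages of length $\mathcal O(d)$.
\end{proof}

\subsection{Proof of Convergence}

\begin{proof}
If $L\gamma>1/2$, then $r\ge G$ and \eqref{eq:conv} follows from Assumption~\ref{as:grad}. So let $L\gamma\le1/2$. Condition on the history before round $t$, and also on $\mathcal P^t$ if its size is fixed. Write $g=\nabla F(\w^t)$, $A=(\|g\|^2+\sigma_l^2/E)^{1/2}$, and $\|X\|_*=(\Ex\|X\|^2)^{1/2}$.

\smallskip\noindent\emph{One client.} Write its stochastic gradients as $g_j=g+\xi_j+e_j$ for $0\le j<E$. Here $\xi_j$ is the batch noise, and $e_j$ is the change in $\nabla F$ caused by the earlier local steps. We have $\|g+\xi_j\|_*\le H/2$ and $\|e_j\|_*\le L\eta_l\sum_{j'<j}\|g_{j'}\|_*$. By induction, $\|e_j\|_*\le L\eta_ljH\le H/2$ and $\|g_j\|_*\le H$.

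Let $y$ be the average of the $g_j$. The $\xi_j$ are martingale differences, so
\[
\|y\|_*\le H,\qquad \|y\|_*\le A+\tfrac12L\gamma H,\qquad\|\Ex y-g\|\le\tfrac12L\gamma H .
\]
The client sends $-\gamma z$, where $z$ is obtained from $y$ by top-$k$ and clipping at $C/\gamma$. Thus $\|z\|\le\|y\|$ and
\[
\|z-y\|\le\theta\|y\|+\max\{0,\|y\|-C/\gamma\}\le\theta\|y\|+\frac{\gamma\|y\|^2}{4C}.
\]
Hence $\|z\|_*\le H$ and $\|\Ex z-g\|\le\theta A+r$.

\smallskip\noindent\emph{One round.} Write $\w^{t+1}=\w^t-\gamma U$. Under either sampling rule, $\mu=\Ex U$ is an average of the clients' vectors $\Ex z$. By convexity of the square,
\[
\|\mu-g\|^2\le(\theta A+r)^2\le\theta A^2+\frac{r^2}{1-\theta}.
\]
The variances of the clients' contributions and of the noise add. Under Poisson sampling, each of the $n$ clients contributes to $qnU$ a term with second moment at most $qH^2$. With a fixed sample, each of $qn$ clients contributes one with second moment at most $H^2$. In both cases, by \eqref{eq:subg},
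\[
\Ex\|U-\mu\|^2\le V:=\frac{H^2}{qn}+\frac{3d\sigma^2C^2}{2\gamma^2q^2n^2}.
\]
Smoothness and $L\gamma\le1$ now give
\begin{align*}
\frac2\gamma\big(\Ex F(\w^{t+1})-F(\w^t)\big)
&\le-2\langle g,\mu\rangle+L\gamma(\|\mu\|^2+V)
\le\|\mu-g\|^2-\|g\|^2+L\gamma V\\
&\le-(1-\theta)\|g\|^2+\frac{\theta\sigma_l^2}E+\frac{r^2}{1-\theta}+L\gamma V .
\end{align*}
Take full expectations and average over $t<T$. The left side telescopes to at least $-2D/(\gamma T)$, which proves \eqref{eq:conv}.
\end{proof}

\end{document}
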